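# A Short Proof of the Limit Theorems for the Theil-Sen Estimators in Multiple Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we give a short proof of the main theorem of Dang, Peng, Wang and Zhang on the spatial median of the least squares estimates from all subsamples of a fixed size. Suppose the observations are i.i.d., the true parameter is a spatial median of the distribution of a subsample estimate, and this distribution is not concentrated on a line through it. The estimator is then strongly consistent. If also the reciprocal distance from a subsample estimate to the true parameter is integrable, the estimator has a linear representation and is asymptotically normal. We further prove super-efficiency of the slope estimator when the error is symmetric, has an atom, and is independent of the covariates. All three results follow from two elementary inequalities for spatial signs, together with the strong law and the central limit theorem for U-statistics. Additionally, we give a counterexample to a characterization of symmetry stated in the same paper.

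*AMS 2000 subject classification:* primary 62G05; 62G20.

*Key words:* asymptotic normality; multiple linear regression; spatial median; spatial sign; super-efficiency; U-statistic.

## 1 Introduction

Theil (1950) and Sen (1968) estimated the slope of a regression line by the median of the slopes through pairs of data points. For several covariates, Zhou and Serfling (2008) and Dang, Peng, Wang and Zhang (hereafter DPWZ) replaced these slopes by least squares estimates from small subsamples, and the median by the spatial median. The main theorem of DPWZ, their Theorem 9, gives a linear representation and the asymptotic normality of the resulting multivariate Theil-Sen estimator (MTSE). Their Theorems 4 and 6 give strong consistency and super-efficiency. They derive these from general results on maximizers of U-processes and a bracketing argument. Spatial medians of U-statistic type were studied earlier by Chaudhuri (1992).

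The simplest earlier proof that we know is the convexity method of Haberman (1989), Niemiro (1992) and Hjort and Pollard (1993). See Bose (1998) and Brunel (2025) for U-statistics, and Möttönen, Nordhausen and Oja (2010) and Möttönen *et al.* (2023) for spatial medians. That method has four steps. It expands the population criterion to second order, bounds the variance of the remainder at scale $n^{-1/2}$, upgrades pointwise to uniform convergence by the convexity lemma, and compares minimizers. Strong consistency takes a second application of the convexity lemma.

Our proof needs none of these steps. Each subsample estimate has a direction $u_{\mathbf k}$ as seen from the true parameter, and a direction $v_{\mathbf k}$ as seen from the MTSE. The $v_{\mathbf k}$ average to zero, and the average $s_n$ of the $u_{\mathbf k}$ tends to zero by the strong law. A two-line computation shows that, whenever the MTSE differs from the true parameter,
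$$\text{the average of }\|u_{\mathbf k}-v_{\mathbf k}\|^2\text{ is at most }2\|s_n\|.$$
The same differences $u_{\mathbf k}-v_{\mathbf k}$ control the error in linearizing the estimating equation. That error is therefore negligible *before anything is known about the location of the estimator*, and the representation follows at once. No uniform convergence, compactness argument or preliminary consistency is needed. Unlike the convexity method, the argument is special to the Euclidean norm.

The ingredients have a history. Lemma 1 is the usual first-order condition; see Kemperman (1987) and Vardi and Zhang (2000). Identity (6) is the one behind the inequality of Dunkl and Williams (1964) in inner product spaces. Linearizations of the sign with error bounded by powers of $\|t\|/\|z\|$ appear in Bai *et al.* (1990) and Möttönen, Nordhausen and Oja (2010). Inequality (8) resembles the deterministic bounds of Cantarella *et al.* (2018) and Minsker and Strawn (2023). We claim no novelty for the limit theorems or for their weak assumptions; compare Bose (1998) and Romon (2022). What we have not found elsewhere is the use of the displayed bound to control the linearization directly.

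Section 2 defines the estimators and lists the conditions. Section 3 proves the inequalities. Section 4 treats consistency and super-efficiency. Section 5, which does not depend on Section 4, proves the main theorem. The appendix contains the counterexample.

## 2 The Multivariate Theil-Sen Estimators

In this section, we fix the notation and state the two classical results that we use. The model is
$$Y_i=\alpha+X_i^\top\beta+\epsilon_i,\qquad i=1,\dots,n,$$
where $\beta\in\mathbb R^p$, $p\ge1$, the pairs $(X_i,\epsilon_i)$ are i.i.d., and $\epsilon_i$ is independent of $X_i$. Put $\theta=(\alpha,\beta^\top)^\top$ and $\xi_i=(X_i,Y_i)$.

A *spatial median* of a random vector $Z$ is a minimizer of $t\mapsto\mathbb E(\|Z-t\|-\|Z\|)$. For a finite collection of points, the expectation is the average over the collection.

**Estimating the intercept and the slope.** Fix $m\ge p+1$. For an $m$-subset $\mathbf k$ of $\{1,\dots,n\}$, let $W_{\mathbf k}$ be the matrix with rows $(1,X_i^\top)$, $i\in\mathbf k$. We assume that it has full column rank almost surely; see Remark 1 for the other case. The least squares estimate from this subsample is
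$$h(\xi_{\mathbf k})=A_{\mathbf k}Y_{\mathbf k}=\theta+A_{\mathbf k}\epsilon_{\mathbf k},\qquad A_{\mathbf k}=(W_{\mathbf k}^\top W_{\mathbf k})^{-1}W_{\mathbf k}^\top. \tag{1}$$
The MTSE $\hat\theta_n$ is any measurable choice of a spatial median of these $\binom nm$ estimates.

**Estimating the slope alone.** Let $h_b$ consist of the last $p$ coordinates of $h$. As in the proof of Theorem 6 of DPWZ, the slope estimator $\hat\beta_n$ is a spatial median of the vectors $h_b(\xi_{\mathbf k})$.

**A common setting.** The lemmas and theorems below do not use the regression structure. In them, $h$ is any measurable symmetric function of $m$ i.i.d. observations with values in $\mathbb R^d$, $\theta$ is a point of $\mathbb R^d$, and $\hat\theta_n$ is a spatial median of the $h(\xi_{\mathbf k})$. Write
$$Z_{\mathbf k}=h(\xi_{\mathbf k})-\theta,\qquad Z=Z_{\{1,\dots,m\}},\qquad t_n=\hat\theta_n-\theta,$$
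so that $t_n$ is a spatial median of the $Z_{\mathbf k}$. Let $\mathbb E_n$ denote the average over all $\mathbf k$. We use the following results of Hoeffding (1961, 1948), for vector-valued $f$.

(U.1) If $f(Z)$ is integrable, then $\mathbb E_nf(Z_{\mathbf k})\to\mathbb Ef(Z)$ a.s.

(U.2) If $f$ is bounded and $\mathbb Ef(Z)=0$, then $\sqrt n\,\mathbb E_nf(Z_{\mathbf k})\Rightarrow\mathcal N(0,m^2\,\mathbb E[\tilde f\tilde f^\top])$, where $\tilde f=\mathbb E(f(Z)\mid\xi_1)$. The covariance may be singular.

For $z\ne0$, let $S(z)=z/\|z\|$ and let $\Pi(z)=I-S(z)S(z)^\top$ be the projection onto $z^\perp$. Set $S(0)=0$ and $\Pi(0)=0$. Matrix norms are operator norms. We shall refer to three conditions.

(C.1) $\theta$ is a spatial median of $h(\xi_1,\dots,\xi_m)$; that is, $0$ is a spatial median of $Z$.

(C.2) $Z$ is not concentrated on a line through $0$.

(C.3) $\mathbb E\|Z\|^{-1}<\infty$; in particular, $P(Z=0)=0$.

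For $y\neq0$, the form $y^\top\Pi(z)y=\|\Pi(z)y\|^2$ vanishes exactly when $z\in\mathbb Ry$. Hence, for any positive integrable weight $w(Z)$,
$$\mathbb E[w(Z)\Pi(Z)]\ \text{ is positive definite if and only if (C.2) holds.} \tag{2}$$

## 3 Existence and Stability of Balanced Signs

In this section, we first restate the definition of a spatial median in terms of signs. We then bound how far these signs can move.

Call $u$ a *sign* of $z$ if $\|u\|\le1$ and $z=\|z\|u$. A nonzero $z$ has the single sign $S(z)$, and every point of the closed unit ball is a sign of $0$.

**Lemma 1.** *A point $t$ is a spatial median of a random vector $Z$ if and only if $\|\mathbb ES(Z-t)\|\le P(Z=t)$. In that case one can choose a sign $v(z)$ of $z-t$, for each $z$, so that $\mathbb Ev(Z)=0$.*

**Proof.** The criterion is convex. By bounded convergence, its one-sided derivative at $t$ in a unit direction $e$ is $P(Z=t)-\langle e,\mathbb ES(Z-t)\rangle$. This is nonnegative for all $e$ exactly under the stated condition. Take $v(z)=S(z-t)$ for $z\ne t$, and $v(t)=-\mathbb ES(Z-t)/P(Z=t)$, with $0/0=0$. □

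Under (C.1), apply Lemma 1 to the distribution of $Z$ at $0$. This gives a nonrandom choice of signs $u(z)$ of $z$ with $\mathbb Eu(Z)=0$. Put $u_{\mathbf k}=u(Z_{\mathbf k})$. Applied to the points $Z_{\mathbf k}$ at $t_n$, the lemma gives signs $v_{\mathbf k}$ of $Z_{\mathbf k}-t_n$ with $\mathbb E_nv_{\mathbf k}=0$. Thus, by (U.1),
$$s_n:=\mathbb E_nu_{\mathbf k}=\mathbb E_n(u_{\mathbf k}-v_{\mathbf k})\to0\quad a.s. \tag{3}$$

**Lemma 2.** *Let $u$ be a sign of $z$ and $v$ a sign of $z-t$. Then*
$$\|t\|\,\|u-v\|^2\le2\langle t,u-v\rangle, \tag{4}$$
*and, if $z\ne0$,*
$$\big\|\,\|z\|(u-v)-\Pi(z)t\,\big\|\le2\|t\|\,\|u-v\|. \tag{5}$$

**Proof.** Put $a=\|z\|$, $b=\|z-t\|$ and $c=1-\langle u,v\rangle$. Then $t=au-bv$, $|a-b|\le\|t\|\le a+b$, and $\|u-v\|^2\le2c$. Since $a\|u\|^2=a$ and $b\|v\|^2=b$,
$$\langle t,u-v\rangle=(a+b)c, \tag{6}$$
which gives (4).

If $z\neq0$, then $\langle u,t\rangle=a-b+bc$. Hence $\Pi(z)t=b(u-v)-bcu$, and
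$$a(u-v)-\Pi(z)t=(a-b)(u-v)+bcu.$$
The first term on the right has norm at most $\|t\|\|u-v\|$. So does the second, by (6). □

Averaging (4) over $\mathbf k$ gives $\|t_n\|\,\mathbb E_n\|u_{\mathbf k}-v_{\mathbf k}\|^2\le2\langle t_n,s_n\rangle\le 2\|t_n\|\|s_n\|$. This is the bound announced in the introduction:
$$\mathbb E_n\|u_{\mathbf k}-v_{\mathbf k}\|^2\le2\|s_n\|\qquad\text{whenever }t_n\ne0. \tag{7}$$

## 4 Asymptotic consistency

In this section, we deduce strong consistency and super-efficiency from (7). Each theorem is followed by its application to the regression model.

**Theorem 1.** *(Consistency.) Under (C.1) and (C.2), $\hat\theta_n\to\theta$ a.s.*

**Proof.** By (5),
$$\|\Pi(z)t\|\le(\|z\|+2\|t\|)\|u-v\|\le(1+\|z\|)(1+2\|t\|)\|u-v\|,$$
and this is trivial for $z=0$. Divide by $(1+\|z\|)(1+2\|t\|)$, square and average. By (7),
$$\frac{t_n^\top M_nt_n}{(1+2\|t_n\|)^2}\le2\|s_n\|,\qquad M_n=\mathbb E_n\frac{\Pi(Z_{\mathbf k})}{(1+\|Z_{\mathbf k}\|)^2}, \tag{8}$$
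which is also true when $t_n=0$. By (U.1) and (2), $M_n$ converges a.s. to a positive definite matrix. Now (3) gives $\|t_n\|/(1+2\|t_n\|)\to0$, so $t_n\to0$ a.s. □

**Corollary 1.** *(Theorem 4 of DPWZ.) If the least squares estimate (1) has the true $\theta$ as a spatial median and is not concentrated on a line, then the MTSE is strongly consistent.*

**Super-efficiency.** When the inequality in Lemma 1 is strict, the estimator is eventually exact.

**Theorem 2.** *If $\|\mathbb ES(Z)\|<P(Z=0)$, then almost surely $\hat\theta_n=\theta$ for all large $n$.*

**Proof.** By Lemma 1, (C.1) holds and $\rho=\|u(0)\|<1$. Suppose $t_n\ne0$. For every $\mathbf k$ with $Z_{\mathbf k}=0$, the sign $v_{\mathbf k}$ is a unit vector, so $\|u_{\mathbf k}-v_{\mathbf k}\|\ge1-\rho$. Thus (7) gives
$$(1-\rho)^2\,\mathbb E_n\mathbf 1[Z_{\mathbf k}=0]\le2\|s_n\|.$$
Almost surely the left side has a positive limit and the right side tends to zero. Hence $t_n\neq0$ for only finitely many $n$. □

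**Corollary 2.** *(Theorem 6 of DPWZ, with an almost sure conclusion and no condition on lines.) If the error is symmetric about zero and has an atom, then almost surely $\hat\beta_n=\beta$ for all large $n$. In particular, $P(\hat\beta_n=\beta)\to1$.*

**Proof.** Apply Theorem 2 to $Z=h_b(\xi_1,\dots,\xi_m)-\beta$. Given the covariates, $Z$ is linear in the errors by (1). So it is symmetric and $\mathbb ES(Z)=0$. If all $m$ errors equal an atom $e_0$, the fit is exact, with intercept $\alpha+e_0$ and slope $\beta$. Hence $P(Z=0)\ge P(\epsilon_1=e_0)^m>0$. □

**Remark 1.** Theorems 1 and 2 use the sampling scheme only through (U.1) for bounded $f$. They therefore cover two variants considered by DPWZ.

(1) Suppose rank-deficient subsamples occur with probability less than one and are discarded. Give $Z$ its conditional distribution given full rank. Then $\mathbb E_nf$ is a ratio of two U-statistics, and (U.1) persists.

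(2) Suppose the slope is fitted to $m$ pairwise differences of observations. Let $Z$ be the error of a fit to non-overlapping differences, conditioned as in (1) on the existence of this fit, which we assume has positive probability. Averages over non-overlapping choices are U-statistics of order $2m$, or ratios of two such statistics. Overlapping choices form a fraction $O(1/n)$ of all choices, so (U.1) holds for bounded $f$ with or without them. Here $Z$ is symmetric for every error distribution, and it has an atom at $0$ if the error has an atom. The difference-based estimators are thus strongly consistent under (C.2), and super-efficient if the error has an atom.

## 5 Asymptotic normality

In this section, we prove the main theorem in the common setting and then specialize it to the MTSE. Let
$$\bar S_n=\mathbb E_nS(Z_{\mathbf k}),\qquad D=\mathbb E\frac{\Pi(Z)}{\|Z\|},\qquad\tilde h(\xi_1)=\mathbb E(S(Z)\mid\xi_1).$$
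Under (C.2) and (C.3), $D$ is finite and, by (2), positive definite.

**Theorem 3.** *(Linear representation and asymptotic normality.) Under (C.1)–(C.3),*
$$\hat\theta_n=\theta+D^{-1}\bar S_n+R_n,\qquad\|R_n\|=o(\|\bar S_n\|)\quad a.s. \tag{9}$$
*In particular, $R_n=o_p(n^{-1/2})$ and*
$$\sqrt n(\hat\theta_n-\theta)\Rightarrow\mathcal N\big(0,\ m^2D^{-1}\,\mathbb E[\tilde h(\xi_1)\tilde h(\xi_1)^\top]\,D^{-1}\big). \tag{10}$$

**Proof.** By (C.3), almost surely no $Z_{\mathbf k}$ is zero. Hence $s_n=\bar S_n$ and $\mathbb ES(Z)=0$. Also (7) holds for every $n$, because $t_n=0$ now forces $u_{\mathbf k}=v_{\mathbf k}$.

Divide (5) by $\|z\|$ and average over $\mathbf k$. With $D_n=\mathbb E_n[\Pi(Z_{\mathbf k})/\|Z_{\mathbf k}\|]$, we get
$$\|s_n-Dt_n\|\le\delta_n\|t_n\|,\qquad\delta_n=\|D_n-D\|+2\,\mathbb E_n\frac{\|u_{\mathbf k}-v_{\mathbf k}\|}{\|Z_{\mathbf k}\|}. \tag{11}$$

We claim that $\delta_n\to0$ a.s. The first term tends to zero by (U.1). For the second, let $L$ be a positive integer and use $\|Z_{\mathbf k}\|^{-1}\le L+(\|Z_{\mathbf k}\|^{-1}-L)_+$. The Cauchy-Schwarz inequality, (7) and $\|u_{\mathbf k}-v_{\mathbf k}\|\le2$ give
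$$\mathbb E_n\frac{\|u_{\mathbf k}-v_{\mathbf k}\|}{\|Z_{\mathbf k}\|}\le L\sqrt{2\|s_n\|}+2\,\mathbb E_n\big(\|Z_{\mathbf k}\|^{-1}-L\big)_+.$$
By (3) and (U.1), the right side converges a.s. to $2\,\mathbb E(\|Z\|^{-1}-L)_+$. By (C.3), this tends to zero as $L\to\infty$, which proves the claim.

Since $R_n=t_n-D^{-1}s_n$, inequality (11) yields
$$\|R_n\|\le\|D^{-1}\|\,\delta_n\big(\|R_n\|+\|D^{-1}s_n\|\big).$$
Hence $\|R_n\|\le2\|D^{-1}\|^2\delta_n\|s_n\|$ as soon as $\|D^{-1}\|\delta_n\le1/2$. This is (9). The remaining assertions follow from (U.2) with $f=S$ and Slutsky's lemma. □

**Asymptotic normality of the MTSE.** For the least squares estimate $h=h(\xi_1,\dots,\xi_m)$, put
$$\mu(\vartheta)=\mathbb E(\|h-\vartheta\|-\|h\|),\qquad D_1(\vartheta)=\mathbb E\frac{\Pi(h-\vartheta)}{\|h-\vartheta\|}.$$

**Corollary 3.** *(Theorem 9 of DPWZ.) Suppose that*

*(i) the error and $A_{\mathbf k}$ have absolutely continuous distributions;*

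*(ii) near $\theta$, the gradient of $\mu$ is continuously differentiable with derivative $D_1$;*

*(iii) $\theta$ minimizes $\mu$.*

*If $D=D_1(\theta)$ is invertible, then the MTSE satisfies (9) and (10), and $R_n=o_p(n^{-1/2})$.*

**Proof.** Condition (iii) is (C.1). Given the covariates, each coordinate of $Z=A_{\mathbf k}\epsilon_{\mathbf k}$ is a nontrivial linear combination of independent errors without atoms, so $P(Z=0)=0$. By (ii), $D$ is finite. Its trace is $p\,\mathbb E\|Z\|^{-1}$, so (C.3) holds. By (2), invertibility of $D$ is (C.2). Theorem 3 applies. □

**Remark 2.** From (i) we used only that the error has no atoms, and from (ii) only that $D_1(\theta)$ is finite.

**Remark 3.** We have corrected two misprints in DPWZ. Their Theorems 4 and 9 say "maximized" where the definition of a spatial median requires "minimized". Their $\bar S_n$ is written with $S(\theta-h)$ in place of $S(h-\theta)$; this changes the sign of the linear term but not the limit distribution.

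## 6 Appendix

In this section, we examine a side result of DPWZ that is not used above. Their Theorem 1 asserts that, for i.i.d. $\mathscr E_1,\mathscr E_2,\mathscr E_3$, central symmetry of
$$(\mathscr E_1-\mathscr E_2,\ \mathscr E_1-\mathscr E_3),\quad(\mathscr E_1-\mathscr E_3,\ \mathscr E_2-\mathscr E_3),\quad(\mathscr E_1-\mathscr E_2,\ \mathscr E_2-\mathscr E_3) \tag{12}$$
forces $\mathscr E_1$ to be symmetric about its median. Their proof divides by the characteristic function, and the assertion can fail when this function has zeros. We use a construction known from the study of triple correlations; see Yellott and Iverson (1992) and Jaming and Kolountzakis (2003).

**Proposition 1.** *Let $\mathscr E_1,\mathscr E_2,\mathscr E_3$ be i.i.d. with density*
$$\frac{1-\cos x}{\pi x^2}\,(1+\sin3x).$$
*Then the vectors in (12) are centrally symmetric about zero, but $\mathscr E_1$ is not symmetric about any point.*

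**Proof.** The first factor is an even density with characteristic function $\kappa(t)=(1-|t|)_+$. So the product is a density, with characteristic function
$$\phi(t)=\sum_{j=-1}^1c_j\,\kappa(t+3j),\qquad c_0=1,\quad c_{\pm1}=\pm\frac1{2\mathbf i}.$$
Each vector in (12) has a characteristic function of the form $\phi(t_1)\phi(t_2)\phi(t_3)$ with $t_1+t_2+t_3=0$. A term $\prod_lc_{j_l}\kappa(t_l+3j_l)$ of this product is nonzero only if $|t_l+3j_l|<1$ for all $l$, which forces $j_1+j_2+j_3=0$. Its coefficient is then $1$ or $1/4$. The product is therefore real, and the vectors are symmetric.

If $\mathscr E_1$ were symmetric about $a$, then $e^{-\mathbf iat}\phi(t)$ would be real for all $t$. Since $\phi>0$ on $(-1,1)$, this requires $a=0$. But $\phi(3)=\mathbf i/2$ is not real. □
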